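\documentclass[a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}

\title{Sharp rates and sampling thresholds for samplet limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Samplets on independent random data sites are known to converge to polynomial
multiwavelets if the degree and the cluster tree are fixed. We determine the
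error in this limit up to constant factors, simultaneously in the sample size
$N$, the degree $k$ and the depth $J$, for dyadic partitions of $[0,1]^d$ and
densities bounded from above and below. If $M$ is the number of multiwavelets,
three thresholds occur. The optimally aligned samplet basis converges in mean
square if and only if $N/M\to\infty$. The scaling distributions computed by QR
decompositions converge in mean square if and only if $N/M\gg k^{d/(d+1)}$. The
samplet transform converges in spectral norm if and only if $N/M\gg(J+1)k^d$.
The first two regimes extend far beyond the range in which empirical Gram
matrices are well conditioned. For general measures, partitions and primitives,
we obtain a two-sided error estimate with absolute constants, which contains
the known limit theorem.
\end{abstract}
\maketitle

\section{Introduction}
Wavelet methods for scattered data need bases that are built from the data
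sites. Samplets \cite{HM22}, which extend the discrete bases of \cite{ABCR93},
are orthonormal systems of this kind. They consist of localized signed measures
with vanishing moments up to a degree $k$, organized by a cluster tree of depth
$J$. Both parameters control the accuracy of compression, and it is natural to
increase them with the number $N$ of sites. This raises the question of how
many sites are needed for samplets of a given degree and depth to resemble a
continuous wavelet basis.

Giacchi, Multerer and Quizi \cite{GMQ26} identified the limit. For independent
sites with a positive density on a compact set, and for fixed $k$ and $J$,
samplets converge almost surely to signed measures whose densities are
multiwavelets of Alpert type, see \cite{A93,RSW21}. For random sites, the rate
$N^{-1/2}$ is observed there numerically. Discrepancy bounds are proved for
individual orthonormal polynomials, with unspecified dependence on the degree.
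Related limits of orthogonal polynomial ensembles are studied in \cite{JK26}.
Estimates for growing degree come from least squares approximation
\cite{CDL13,CCMNT15} and from empirical Christoffel functions \cite{VBP19}.
They control Gram matrices in the spectral norm. Applied to all cells of a
dyadic partition, they require an oversampling ratio $N/M\gg k^d\log M$, where
$M\asymp2^Jk^d$ is the number of multiwavelets. On an interval, the resulting
quadratic sample size is necessary for stability, up to logarithms \cite{XZ24}.

We replace the limit theorem of \cite{GMQ26} by matching upper and lower bounds.
They show that convergence persists long after the stability of the Gram
matrices is lost. Our results are the following.
\begin{itemize}
\item For general measures, partitions and square-integrable primitives, we
determine the total expected squared error up to absolute constants
(Theorem~\ref{th:general}).
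\item On the cube, we find the order of the mean square error of the samplet
basis for all $k$, $J$ and $N\ge M$. It tends to zero exactly if
$N/M\to\infty$ (Theorem~\ref{th:main}(i)).
\item We do the same for the discrete orthonormal polynomials, which represent
the scaling distributions in \cite{GMQ26}. The threshold is
$N/M\gg k^{d/(d+1)}$ (Theorem~\ref{th:main}(ii)). On a single interval, this
reads $k=o(N^{2/3})$. This is the central result of the article.
\item We find the order of the error of the whole transform in the spectral
norm. The threshold is $N/M\gg(J+1)k^d$, with no logarithm of the degree
(Theorem~\ref{th:main}(iii)).
\end{itemize}

The exponent $2/3$ has a classical analogue. For $N$ equispaced midpoints, the
squared norms of the monic discrete Chebyshev and Legendre polynomials of degree
$k$ have the ratio $\prod_{j\le k}(1-j^2/N^2)$, see \cite[Section~2.8]{S75}. In
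place of such a formula, we use two-sided estimates for the logarithmic
determinant of the empirical Gram matrix. We obtain them by counting its small
eigenvalues at every exponential scale.

Section~\ref{sec:prelim} fixes the setting and collects matrix inequalities.
Section~\ref{sec:samplets} describes samplets in matrix form and proves the
general error estimate. The rates on the cube are stated and proved in
Section~\ref{sec:asymp}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Probabilistic setting}
Let $(D,\mathcal F,\Pbb)$ be a probability space and let $x_1,x_2,\ldots$ be
independent sites with law $\Pbb$. Probabilities and expectations with respect
to the sites are written $\Pr$ and $\E$. As in \cite{GMQ26}, we set
\[
S_N^*f=N^{-1/2}[f(x_i)]_{i=1}^N .
\]
We fix \emph{primitives} $p_1,\ldots,p_m\in L^2(D,\Pbb)$, $m\ge2$, with span
$\Pcal$. We assume that no nontrivial linear combination of them vanishes on a
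set of positive measure. This holds for monomials if $\Pbb$ has a Lebesgue
density.

\subsection{Matrix and concentration inequalities}
We write $\|\cdot\|_F$, $\|\cdot\|_\op$ and $\|\cdot\|_{S_p}$ for the Frobenius,
spectral and Schatten norms. We use four known results, whose constants do not
depend on the size of the matrices.

If $U$ has orthonormal columns and $A$ has the same size, then
\begin{equation}\label{eq:polar}
\|U-A\|\ge\|(A^\intercal A)^{1/2}-I\|
\end{equation}
in each of these norms. Equality holds if $U$ is a \emph{polar factor} of $A$,
that is, $A=U(A^\intercal A)^{1/2}$, see \cite{B97}. By Matsaev's theorem on
triangular truncation \cite[Chapter~III]{GK70}, real upper triangular matrices
satisfy
\begin{equation}\label{eq:matsaev}
\|X\|_{S_4}\le C\|X+X^\intercal\|_{S_4}.
\end{equation}
For independent centered symmetric random matrices $Y_i$ and an integer
$q\ge1$, the noncommutative Rosenthal inequality of Junge and Xu, see
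\cite[Theorem~0.4]{JZ13}, states that
\begin{equation}\label{eq:rosenthal}
\E\Big\|\sum_iY_i\Big\|_{S_{2q}}^{2q}\le
C_q\Big(\tr\Big(\sum_i\E Y_i^2\Big)^q+\sum_i\E\|Y_i\|_{S_{2q}}^{2q}\Big).
\end{equation}
Finally, let $Z=\sup_f|\sum_{i\le N}(f(x_i)-\E f(x_i))|$, where $f$ runs through
a countable class with $|f|\le b$ and $N\E f(x_1)^2\le v$. Talagrand's
inequality, see \cite{B02}, gives
\begin{equation}\label{eq:talagrand}
\Pr\big(Z>C(\E Z+\sqrt{vt}+bt)\big)\le e^{-t},\qquad t>0.
\end{equation}
For symmetrization, contraction and Khintchine's inequality, we refer to
\cite{LT91}.

\subsection{Square roots of empirical Gram matrices}
The next lemma needs only second moments. Its proof uses the leave-one-out
resolvent argument of random matrix theory, compare \cite{BS10,MR22}.

\begin{lemma}\label{lem:gram}
Let $u_1,\ldots,u_N$ be independent copies of a random vector $u\in\Rbb^m$,
$m\ge2$, with $\E uu^\intercal=I$. Set $G=\frac1N\sum_iu_iu_i^\intercal$ and
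$\Delta=\E\big[|u|^4/(|u|^2+N)\big]$. Then
\[
\frac{\Delta}{1000}\le\E\|G^{1/2}-I\|_F^2\le2\Delta
\quad\text{and}\quad
\E\|G-I\|_\op\ge\frac1{\pi\sqrt{2N}}.
\]
\end{lemma}
\begin{proof}
Let $b=\|G^{1/2}-I\|_F$, $F=(G+I)^{-1}$ and
\[
\Psi=\tr\big((G-I)^2F\big)=\tr\big((G-I)(I-2F)\big).
\]
Since $\lambda+1\le(\sqrt\lambda+1)^2\le2(\lambda+1)$, we have
$\Psi/2\le b^2\le\Psi$. Put $F_1=(I+\frac1N\sum_{i\ge2}u_iu_i^\intercal)^{-1}$
and $z=u_1^\intercal F_1u_1$. Then $F=F_1-F_1u_1u_1^\intercal F_1/(N+z)$, and
$F_1$ is independent of $u_1$. By exchangeability,
\[
\E\Psi=-2\,\E\tr\big((u_1u_1^\intercal-I)F\big)
=2\,\E\frac{z^2-|F_1u_1|^2}{N+z}.
\]
The function $z^2/(N+z)$ is increasing and convex on $[0,\infty)$. As
$z\le|u_1|^2$, the upper bound follows. The operator convexity of the inverse
gives $\E[z\,|\,u_1]\ge|u_1|^2/2$. With Jensen's inequality and
$|F_1u_1|\le|u_1|$, we obtain
\begin{equation}\label{eq:almost}
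\E b^2\ge\Delta/4-m/N.
\end{equation}

To absorb the last term, fix a plane in $\Rbb^m$ and an orthonormal pair $e,e'$
in it. The average of $\E|(e^\intercal u)^2-(e'^\intercal u)^2|$ over all
rotations of the pair is $4/\pi$. Hence the plane contains a unit vector $e$ with
$\E|(e^\intercal u)^2-1|\ge2/\pi$. Let $Y=e^\intercal Ge$ and
$y_i=(e^\intercal u_i)^2-1$. Symmetrization and Khintchine's inequality yield
\[
\E|Y-1|\ge\frac{\E(\sum_iy_i^2)^{1/2}}{2\sqrt2\,N}
\ge\frac{\E|y_1|}{2\sqrt{2N}}\ge\frac1{\pi\sqrt{2N}}.
\]
This proves the last assertion. Moreover, $\E(\sqrt Y+1)^2\le4$, so that the
Cauchy--Schwarz inequality gives
$\E|(G^{1/2}-I)e|^2\ge\E(\sqrt Y-1)^2\ge1/(8\pi^2N)$. Summing over
$\lfloor m/2\rfloor\ge m/3$ orthogonal planes, we find $m/N\le24\pi^2\E b^2$.
Inserting this into \eqref{eq:almost} completes the proof.
\end{proof}

\section{Samplets}\label{sec:samplets}
\subsection{Sampled multiwavelets}
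Let $\Tcal$ be a finite binary tree with leaves $\Lcal(\Tcal)$. Each cluster
$\tau\in\Tcal$ carries a cell $D_\tau$ of positive measure. The root $o$ carries
$D$, and each non-leaf cell is the disjoint union of the cells of its children
$\tau_1,\tau_2$. We write $|\tau|$ for the number of sites $x_1,\ldots,x_N$ in
$D_\tau$, and $n_\tau=N\Pbb(D_\tau)$ for its mean.

Let $\Phi^\tau$ be the row vector obtained from the restrictions of
$p_1,\ldots,p_m$ to $D_\tau$, extended by zero, by the Gram--Schmidt process in
$L^2(D,\Pbb)$. For each non-leaf cluster, fix an orthogonal filter matrix
$[Q_\Phi,Q_\Sigma]\in\Rbb^{2m\times2m}$ with
\[
[\Phi^\tau,\Sigma^\tau]=[\Phi^{\tau_1},\Phi^{\tau_2}][Q_\Phi,Q_\Sigma].
\]
The entries of $\Phi^o$ and of all $\Sigma^\tau$ form the \emph{multiwavelet
basis} $\psi_1,\ldots,\psi_M$, where $M=m|\Lcal(\Tcal)|$. We set
\[
A_\tau=S_N^*\Phi^\tau,\quad B_\tau=S_N^*\Sigma^\tau,\quad
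G_\tau=A_\tau^\intercal A_\tau,\quad
A=\big[A_o,(B_\tau)_{\tau\notin\Lcal(\Tcal)}\big].
\]
Further, let $K_\tau=|\Phi^\tau|^2$ be the reciprocal Christoffel function of
the cell, and define
\begin{equation}\label{eq:Delta}
\Delta_\tau=\int_{D_\tau}\frac{K_\tau^2}{K_\tau+N}\dd\Pbb .
\qquad\text{Then}\qquad\frac{m^2}{m+n_\tau}\le\Delta_\tau\le m,
\end{equation}
by Jensen's inequality and $\int K_\tau\dd\Pbb=m$.

\subsection{Samplet construction and normalization}
We identify $u\in\Rbb^N$ with the signed measure
$N^{-1/2}\sum_iu_i\delta_{x_i}$, which maps $f$ to $u^\intercal S_N^*f$. Call
$\tau$ \emph{resolved} if $|\tau|\ge m$. In that case $A_\tau$ has rank $m$
almost surely. Indeed, if a nonzero element of $\Pcal$ vanishes at the previous
sites in $D_\tau$, it almost surely does not vanish at the next one. We then have
the thin QR and polar decompositions
\[
A_\tau=V_\tau R_\tau=U_\tau G_\tau^{1/2},
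\]
where $R_\tau$ has a positive diagonal. In all our norms,
\[
\|V_\tau-A_\tau\|=\|R_\tau-I\|,\qquad\|U_\tau-A_\tau\|=\|G_\tau^{1/2}-I\|.
\]
The recursive QR decompositions of moment matrices in \cite{HM22,GMQ26} compute
the thin QR decomposition of the sampled primitives on each cluster. Thus the
columns of $V_\tau$ are the \emph{scaling distributions} of these works, with
signs fixed. The columns of $U_\tau$ form the orthonormal basis of the same
space that is closest to $A_\tau$.

If both children of $\tau$ are resolved, the \emph{samplets} of $\tau$ are an
orthonormal basis of the $m$-dimensional detail space
$\operatorname{range}[A_{\tau_1},A_{\tau_2}]\ominus\operatorname{range}A_\tau$.
The construction determines them only up to an orthogonal matrix, so any
convergence statement requires a choice. With $\Pi_\tau$ the orthogonal
projection onto the detail space, we take a polar factor $W_\tau$ of
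$\Pi_\tau B_\tau$ with columns in that space. The \emph{aligned samplet basis} is
\[
U=\big[U_o,(W_\tau)_{\tau\notin\Lcal(\Tcal)}\big].
\]
The samplets inside the leaves have no counterpart among
$\psi_1,\ldots,\psi_M$ and are not included.

To cover all realizations, we append zero rows to all these matrices. Each
undefined block $U_\tau$, $V_\tau$ or $W_\tau$ is replaced by $m$ coordinate
vectors of appended rows, with different rows for different blocks. Then $U$
always has orthonormal columns, and each missing basis element counts with an
error of at least one.

\subsection{An error estimate for general partitions}
We first show that the coarsening step is stable, regardless of the condition
of the Gram matrices.

\begin{lemma}\label{lem:coarse}
Let both children of $\tau$ be resolved. Set $A_c=[A_{\tau_1},A_{\tau_2}]$ and
$U_c=[U_{\tau_1},U_{\tau_2}]$, and define the discrete filter by
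$U_\tau=U_cQ_\Phi^{(N)}$. In the Frobenius or the spectral norm, let
$e=\|U_\tau-A_\tau\|$ and $e_c=\|U_c-A_c\|$. Then
\[
\|Q_\Phi^{(N)}-Q_\Phi\|\le e+e_c,\qquad\|W_\tau-B_\tau\|\le2e+4e_c .
\]
The same holds with the matrices $V$ in place of $U$.
\end{lemma}
\begin{proof}
The first bound follows from
$U_c(Q_\Phi^{(N)}-Q_\Phi)=(U_\tau-A_\tau)+(A_c-U_c)Q_\Phi$. The matrix
$B'=U_cQ_\Sigma$ has orthonormal columns and satisfies $\|B_\tau-B'\|\le e_c$.
Moreover,
\[
(I-\Pi_\tau)B'=U_\tau U_\tau^\intercal B'
=U_\tau(Q_\Phi^{(N)}-Q_\Phi)^\intercal Q_\Sigma
\]
has norm at most $e+e_c$. Therefore, both $\|B_\tau-\Pi_\tau B_\tau\|$ and
$\|B'-\Pi_\tau B_\tau\|$ are at most $e+2e_c$. By \eqref{eq:polar}, we have
$\|W_\tau-\Pi_\tau B_\tau\|\le\|B'-\Pi_\tau B_\tau\|$. The triangle inequality
gives the second bound.
\end{proof}

\begin{theorem}\label{th:general}
There are absolute constants $c,C>0$ such that, for every $N$,
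\[
c\sum_{\tau\in\Tcal}\Delta_\tau\le
\E\|U-A\|_F^2+\sum_{\tau\in\Tcal}\E\|U_\tau-A_\tau\|_F^2
\le C\sum_{\tau\in\Tcal}\Delta_\tau
\]
and $\E\|U-A\|_F^2\ge c\sum_{\tau\in\Lcal(\Tcal)}\Delta_\tau$. If the tree and
the primitives are fixed, then for every $f\in L^2(D,\Pbb)$, almost surely,
\[
U^\intercal S_N^*f\to\Big[\int f\psi_i\dd\Pbb\Big]_{i=1}^M,\qquad
V_\tau^\intercal S_N^*f\to\int f(\Phi^\tau)^\intercal\dd\Pbb .
\]
\end{theorem}
\begin{proof}
Let $b_\tau=\|G_\tau^{1/2}-I\|_F$. By Lemma~\ref{lem:gram}, $\E b_\tau^2$ is
comparable to $\Delta_\tau$. The matrix $A$ is the product of
$[A_\tau]_{\tau\in\Lcal(\Tcal)}$ and an orthogonal matrix, and the leaf blocks
have disjoint supports. Hence \eqref{eq:polar} yields
$\|U_\tau-A_\tau\|_F\ge b_\tau$ and
\begin{equation}\label{eq:lower}
\|U-A\|_F^2\ge\sum_{\tau\in\Lcal(\Tcal)}b_\tau^2,\qquad
\|U-A\|_\op\ge\max_{\tau\in\Lcal(\Tcal)}\|G_\tau^{1/2}-I\|_\op .
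\end{equation}
This proves the lower bounds.

By Lemma~\ref{lem:coarse}, the blocks that are defined contribute at most
$C\sum_\tau b_\tau^2$ to the squared error. Since $\tr G_\tau\le2m+2b_\tau^2$,
an undefined $U_\tau$ contributes at most $3m+2b_\tau^2$, and an undefined
$W_\tau$ at most $5m+2b_{\tau_1}^2+2b_{\tau_2}^2$. It thus suffices to show
\begin{equation}\label{eq:unresolved}
m\Pr(|\tau|<m)\le3\Delta_\tau .
\end{equation}
If $n_\tau<2m$, then $\Delta_\tau\ge m/3$ by \eqref{eq:Delta}. Otherwise,
Chebyshev's inequality gives $\Pr(|\tau|<m)\le4/n_\tau$, while
$\Delta_\tau\ge4m/(3n_\tau)$. This proves the upper bound.

For a fixed tree, the strong law of large numbers gives $G_\tau\to I$, and hence
$R_\tau\to I$. Lemma~\ref{lem:coarse} then shows $\|U-A\|_F\to0$. The same law
shows that $|S_N^*f|$ is bounded and that $A^\intercal S_N^*f$ and
$A_\tau^\intercal S_N^*f$ have the stated limits. The last assertion follows.
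\end{proof}

\begin{remark}
For monomials and continuous $f$, the last assertion is the limit theorem of
\cite{GMQ26}. Since $N\Delta_\tau$ increases to $\int K_\tau^2\dd\Pbb$, the
expected squared error for a fixed tree is of order $1/N$ if and only if
$\Pcal\subset L^4(D,\Pbb)$.
\end{remark}

\section{Asymptotics for growing degree and depth}\label{sec:asymp}
\subsection{Rates and thresholds}
From now on, $D=[0,1]^d$ and $\Pbb$ has a density that lies between two positive
constants. The tree is the full binary tree of depth $J\ge0$, and each cell is
halved in an arbitrary coordinate direction. Let $k\ge1$ and
$\Lambda_k=\{\alpha\in\mathbb N_0^d:|\alpha|\le k\}$. The primitives are the
monomials $x^\alpha$, $\alpha\in\Lambda$, in graded lexicographic order. Here
$\Lambda$ is any downward closed set with
\[
\Lambda_k\subset\Lambda\subset\{0,\ldots,k\}^d .
\]
This includes total-degree and tensor-product spaces. All constants, including
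those in $\lesssim$ and $\asymp$, depend only on $d$ and the density bounds,
unless a subscript indicates otherwise. Thus $m\asymp k^d$ and $M=2^Jm$.

\begin{theorem}\label{th:main}
Let $N\ge M$ and $\rho=M/N$.
\begin{enumerate}
\item[(i)] The aligned samplet basis satisfies
\[
\frac1M\,\E\|U-A\|_F^2\asymp\rho\,\log^d\big(1+\min\{k,1/\rho\}\big).
\]
\item[(ii)] The scaling distributions of the QR construction satisfy
\[
\frac1{m|\Tcal|}\sum_{\tau\in\Tcal}\E\|V_\tau-A_\tau\|_F^2\asymp
\min\big\{1,\ \rho\log^d(1+k)+k\rho^{1+1/d}\big\}.
\]
\item[(iii)] Both $\mathcal E=\|U-A\|_\op$ and
$\mathcal E=\max_\tau\|V_\tau-A_\tau\|_\op$ satisfy
\[
\E\min\{1,\mathcal E^2\}\asymp\min\{1,(J+1)k^d\rho\}.
\]
For $t\ge0$, we have $\min\{1,\mathcal E^2\}\le C(J+1+t)k^d\rho$ with
probability at least $1-e^{-t}$.
\end{enumerate}
The lower bounds for $U$ hold for every choice of the orthonormal bases.
\end{theorem}

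\begin{corollary}
Along any sequence of parameters with $N\ge M$, the expected errors in (i), (ii)
and (iii) tend to zero if and only if, respectively,
\[
\frac NM\to\infty,\qquad\frac{N}{k^{d/(d+1)}M}\to\infty,\qquad
\frac{N}{(J+1)k^dM}\to\infty .
\]
If the parameters depend on $N$ and $k^dM\log N=o(N)$, then $\mathcal E\to0$
almost surely.
\end{corollary}
\begin{proof}
For (ii), note that $\rho\log^d(1+k)\lesssim(k\rho^{1+1/d})^{d/(d+1)}$. The other
two equivalences are immediate. For the last claim, use $J\le\log_2N$, take
$t=2\log N$ and apply the Borel--Cantelli lemma.
\end{proof}

The proof of Theorem~\ref{th:main} rests on estimates for a single cluster
$\tau$, whose index we drop until Subsection~\ref{subsec:proof}. We map $D_\tau$
onto $\widehat D=[-1,1]^d$ by an increasing affine map in each coordinate. Such
a map sends $x^\alpha$ to a positive multiple of $x^\alpha$ plus earlier
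monomials from $\Lambda$, so it commutes with the Gram--Schmidt process. Let
$\mu$ be the image of $\Pbb(\,\cdot\,|D_\tau)$. Its density is comparable to
one. Let $u$ be the column vector of the $\mu$-orthonormal polynomials and
$n=n_\tau\gtrsim m$. Writing $\sum_{x_i\in\tau}$ for sums over the mapped sites
of the cell, we have
\[
G=\frac1n\sum_{x_i\in\tau}u(x_i)u(x_i)^\intercal,\qquad
\Delta=\int\frac{|u|^4}{|u|^2+n}\dd\mu .
\]
Thus $G$ represents the form $\|p\|_n^2=\frac1n\sum_{x_i\in\tau}p(x_i)^2$ on
$\Pcal\subset L^2(\mu)$. The decisive parameter is
\[
L=k^2n^{-1/d}.
\]
From $n\gtrsim m$ and \eqref{eq:Delta}, we get $L\lesssim k$ and
$L^d\lesssim\Delta$.

\subsection{Weighted and localized polynomials}
For $1\le s\le k$ and $x\in\widehat D$, define
\[
h_s(x)=\prod_{j=1}^d\frac{k}{\sqrt{1-|x^{(j)}|}+s/k},
\]
where $x^{(j)}$ are the coordinates of $x$. For $\eta>0$, we have
$\int_0^1\theta(\theta+s/k)^{-2-\eta}\dd\theta\le(k/s)^\eta/\eta$. The
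substitution $\theta_j=\sqrt{1-|x^{(j)}|}$ therefore gives
\begin{equation}\label{eq:hint}
\int h_s\,(h_s/n)^{1+\eta}\dd\mu\lesssim_\eta L^d(L/s)^{d\eta}.
\end{equation}

The first lemma flattens the boundary peaks of the reciprocal Christoffel
function, at the price of a factor that is exponential in $s$. Using logarithmic
potentials as weights is a standard technique for weighted polynomials, see
\cite{LL01}.

\begin{lemma}\label{lem:weight}
For $1\le s\le k$, there is a continuous function
$w_s\colon\widehat D\to[e^{-6ds},1]$ such that
\[
w_s(x)p(x)^2\lesssim h_s(x)\int w_sp^2\dd\mu
\qquad\text{for all }p\in\Pcal,\ x\in\widehat D .
\]
\end{lemma}
\begin{proof}
It suffices to treat the Lebesgue measure, $d=1$ and $\deg p\le k$. The general
case follows by taking product weights and applying the estimate in each
variable.

Let $\delta=s^2/(2k^2)\le1/2$. Let $\nu_t$ be the arcsine distribution on
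$[-t,t]$ and set $\nu=\delta^{-1}\int_{1-\delta}^1\nu_t\dd t$. For $t\ge1/2$,
the density of $\nu_t$ at $y\in(-t,t)$ is at most $(t-|y|)^{-1/2}$. Hence the
density of $\nu$ is at most $3\min\{\delta^{-1/2},(1-|y|)^{-1/2}\}$. Fix
$x\in[-1,1]$. Distinguishing $r\le(1-|x|)/2$ from $r>(1-|x|)/2$, we find
\begin{equation}\label{eq:nu}
\nu([x-r,x+r])\le ar\quad\text{for all }r>0,\qquad
a=\frac{C}{\sqrt{1-|x|}+s/k}.
\end{equation}
The potential $g(z)=\int\log|z-y|\dd\nu(y)$ is continuous on $\mathbb C$. The
potential of $\nu_t$ at a real point $y$ equals
$\log(t/2)+\operatorname{arcosh}\max\{1,|y|/t\}$. Therefore, on $[-1,1]$,
\[
0\le g-g(0)\le\operatorname{arcosh}\frac1{1-\delta}\le2\sqrt\delta .
\]
So $w=\exp\big(-2(k+1)(g-g(0))\big)$ maps $[-1,1]$ into $[e^{-6s},1]$.

Since $(k+1)\nu$ has integer mass, the function
\[
F(z)=p(z)\exp\Big(-(k+1)\Big(\int\log(z-y)\dd\nu(y)-g(0)\Big)\Big)
\]
is single-valued and holomorphic off $[-1,1]$. It vanishes at infinity and
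satisfies $|F|^2=w|p|^2$. Set $I_p=\int_{-1}^1wp^2\dd y$. Cauchy's formula on
contours shrinking to $[-1,1]$ gives, for nonreal $z$,
\[
w(z)|p(z)|^2\le
\Big(\frac1\pi\int_{-1}^1\frac{\sqrt{w(y)}\,|p(y)|}{|z-y|}\dd y\Big)^2
\le\frac{I_p}{\pi|\operatorname{Im}z|}.
\]
We take logarithms and average over the circle $|z-x|=r$. The mean of $\log|p|$
is at least $\log|p(x)|$, and the mean of $\log|\operatorname{Im}z|$ is
$\log(r/2)$. By \eqref{eq:nu}, the mean of $g$ is
$g(x)+\int_0^r\nu([x-t,x+t])t^{-1}\dd t\le g(x)+ar$. Consequently,
\[
w(x)p(x)^2\le\frac{2}{\pi r}\,e^{2(k+1)ar}I_p .
\]
The choice $r=1/((k+1)a)$ proves the claim.
\end{proof}

Recall that $|u(x)|^2=\sup_{p\in\Pcal}p(x)^2/\int p^2\dd\mu$. The case $s=1$ of
the lemma gives $|u|^2\lesssim h_1$. Conversely, $\Pcal$ contains the
tensor-product space of degree $l=\lfloor k/d\rfloor$. The sum of the squares of
the orthonormal Legendre polynomials up to degree $l$ is comparable to
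$(l+1)/(\sqrt{1-|x|}+1/(l+1))$ on $[-1,1]$, see \cite[Section~6.3]{N79}. Hence
\begin{equation}\label{eq:christoffel}
|u|^2\asymp h_1\le k^{2d},\qquad
\Delta\asymp\int_{\widehat D}h_1\min\{1,h_1/n\}\dd x .
\end{equation}

For the lower bounds, we need polynomials that concentrate at a corner. Let
$T_a$ be the Chebyshev polynomial of degree $a\ge1$. The Fej\'er polynomial
$f_a(y)=(1-T_a(1-y))/(a^2y)$ has degree $a-1$. Since $T_a'(1)=a^2$, Markov's
bounds $|T_a'|\le a^2$ and $|T_a''|\le a^4/3$ imply
\begin{equation}\label{eq:fejer}
0\le f_a(y)\le\min\{1,2/(a^2y)\}\ \text{ on }[0,2],\qquad
f_a\ge1/2\ \text{ on }[0,a^{-2}].
\end{equation}

\begin{lemma}\label{lem:local}
For integers $a,\ell\ge1$, there is an $\ell$-dimensional space of polynomials
of degree less than $2a\ell$ whose elements satisfy
\[
\int_{[0,2]\setminus[0,256/a^2]}p^2\dd y\le4^{-\ell}\int_0^2p^2\dd y .
\]
\end{lemma}
\begin{proof}
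Put $t=a^2y$ and take $p=q(t)f_a(y)^{2\ell}$ with $\deg q<\ell$. Normalize $q$ in
$L^2(0,1)$. Its Legendre expansion shows $|q|\le\ell\le2^{\ell-1}$ on $[0,1]$.
The extremal growth of Chebyshev polynomials then gives $|q(t)|\le(8t)^{\ell-1}$
for $t\ge1$. By \eqref{eq:fejer}, we have
$|p|\le(32/t)^\ell/t\le8^{-\ell}/t$ for $256\le t\le2a^2$. The integral of $p^2$
over these $t$ is at most $64^{-\ell}$, whereas $\int_0^1p^2\dd t\ge16^{-\ell}$.
\end{proof}

\subsection{Eigenvalues of local Gram matrices}
Let $v\colon\widehat D\to\Rbb^m$ be bounded with
$\int vv^\intercal\dd\mu\preceq I$, and set
$Z=\frac1n\sum_{x_i\in\tau}v(x_i)v(x_i)^\intercal$. For every integer $q\ge1$,
we claim
\begin{equation}\label{eq:schatten}
\E\|Z-\E Z\|_{S_{2q}}^{2q}\lesssim_q
\int|v|^2\Big((|v|^2/n)^q+(|v|^2/n)^{2q-1}\Big)\dd\mu .
\end{equation}
Indeed, apply \eqref{eq:rosenthal} to the $N$ centered summands. Its last sum
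produces the second term. Moreover,
$\sum_i\E Y_i^2\preceq T=\int(|v|^2/n)vv^\intercal\dd\mu$. For a unit vector
$e$, the measure $(e^\intercal v)^2\mu$ has mass at most one, so that
$(e^\intercal Te)^q\le\int(|v|^2/n)^q(e^\intercal v)^2\dd\mu$. Summing over an
eigenbasis of $T$ produces the first term.

\begin{lemma}\label{lem:count}
For $1\le s\le k$, let $\Ncal(s)$ be the number of eigenvalues of $G$ below
$e^{-6ds}/2$. For every $\eta>0$, we have
$\E\Ncal(s)\lesssim_\eta L^d(L/s)^{d\eta}$.
\end{lemma}
\begin{proof}
Let $v_0$ be $\sqrt{w_s}$ times the vector of an orthonormal basis of $\Pcal$ in
$L^2(w_s\mu)$. By Lemma~\ref{lem:weight}, $|v_0|^2\lesssim h_s$. Let $v=v_0$
where $|v_0|^2\le n$, and $v=0$ elsewhere. Define $Z$ as above and let
$q=\lceil1+\eta\rceil$. The matrix $I-\E Z$ is positive semidefinite with trace
$\int_{|v_0|^2>n}|v_0|^2\dd\mu$.

Intersect the spectral subspace on which $I-\E Z\preceq\frac14I$ with the one on
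which $Z-\E Z\succeq-\frac14I$. The intersection has codimension at most
\[
4\tr(I-\E Z)+4^{2q}\|Z-\E Z\|_{S_{2q}}^{2q},
\]
and its elements satisfy $e^\intercal Ze\ge|e|^2/2$. For the corresponding
polynomials,
\[
\|p\|_n^2\ge\frac1n\sum_{x_i\in\tau}w_s(x_i)p(x_i)^2
\ge\frac12\int w_sp^2\dd\mu\ge\frac{e^{-6ds}}2\int p^2\dd\mu .
\]
By the min-max principle, the codimension bounds $\Ncal(s)$. Now
\eqref{eq:schatten} gives
\[
\E\Ncal(s)\lesssim_\eta\int|v_0|^2\min\{1,|v_0|^2/n\}^q\dd\mu
\lesssim_\eta\int h_s(h_s/n)^{1+\eta}\dd\mu,
\]
and the claim follows from \eqref{eq:hint}.
\end{proof}

\begin{lemma}\label{lem:small}
Let $G'$ be the leading principal submatrix of $G$ indexed by
$\Lambda'=\Lambda_{\lfloor k/2\rfloor}$. There are constants $c,L_0>0$ with the
following property. If $L\ge L_0$ and $\ell=\lfloor cL\rfloor$, then $\ell\ge2$
and, with probability at least $1/2$, at least $\ell^d/2$ eigenvalues of $G'$
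are at most $e^{-\ell}$.
\end{lemma}
\begin{proof}
Since $L\lesssim k$, we have $\ell\le k/(4d)$ if $c$ is small. Let
$a=\lfloor k/(4d\ell)\rfloor\ge k/(8d\ell)$. Let $\mathcal W$ be the $d$-fold
tensor product of the space from Lemma~\ref{lem:local}, in the variables
$y_j=1-x^{(j)}$. It has dimension $\ell^d$, and its elements have total degree
less than $k/2$. Let $\Gamma\subset\widehat D$ be the box on which all
$y_j\le256/a^2$. Applying Lemma~\ref{lem:local} in each variable, we obtain
\[
\int_{\widehat D\setminus\Gamma}p^2\dd\mu\le C4^{-\ell}\int p^2\dd\mu,
\qquad p\in\mathcal W .
\]
The expected number of sites in $\Gamma$ is
$n\mu(\Gamma)\lesssim\ell^{2d}/L^d\le c^d\ell^d$. Fix $c$ so small that it is at
most $\ell^d/8$.

By Markov's inequality, the following two events occur together with probability
at least $1/2$. First, $\Gamma$ contains at most $\ell^d/2$ sites. Second, the
part of the form $\|p\|_n^2$ that comes from sites outside $\Gamma$ has trace at
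most $4C\ell^d4^{-\ell}$ on $\mathcal W$. This bound is at most $e^{-\ell}$ if
$L_0$ is large. The elements of $\mathcal W$ that vanish at all sites in $\Gamma$
then form a space of dimension at least $\ell^d/2$ on which
$\|p\|_n^2\le e^{-\ell}\int p^2\dd\mu$.
\end{proof}

\begin{lemma}\label{lem:tail}
For $t\ge1$, with probability at least $1-e^{-t}$,
\[
\|G-I\|_{S_4}\lesssim\sqrt{L^dt}+L^dt .
\]
Moreover, $\|G-I\|_\op\le1/2$ implies $\|R-I\|_{S_4}\lesssim\|G-I\|_{S_4}$.
\end{lemma}
\begin{proof}
By \eqref{eq:schatten}, \eqref{eq:christoffel} and \eqref{eq:hint}, we have
$\E\|G-I\|_{S_4}^4\lesssim L^{2d}+L^{3d}$. Hence
$\E\|G-I\|_{S_4}\lesssim L^{d/2}+L^d$. By duality, $\|G-I\|_{S_4}$ is a supremum
as in \eqref{eq:talagrand}. The functions are $f=u^\intercal Tu/n$ on the cell
and zero elsewhere, where $T$ runs through a countable dense set of symmetric
matrices with $\|T\|_{S_{4/3}}\le1$. These matrices satisfy $\|T\|_F\le1$, so
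that
\[
|f|\lesssim L^d,\qquad
N\E f(x_1)^2\le\frac{\sup|u|^2}{n}\int|Tu|^2\dd\mu\lesssim L^d .
\]
This proves the first claim.

For the second, let $I+\theta(G-I)=R_\theta^\intercal R_\theta$,
$0\le\theta\le1$, be the Cholesky decomposition. The matrix
$X=(\partial_\theta R_\theta)R_\theta^{-1}$ is upper triangular and satisfies
$X+X^\intercal=R_\theta^{-\intercal}(G-I)R_\theta^{-1}$. The spectral norms of
$R_\theta$ and $R_\theta^{-1}$ are at most $\sqrt2$. Thus \eqref{eq:matsaev}
gives $\|\partial_\theta R_\theta\|_{S_4}\lesssim\|G-I\|_{S_4}$, and it remains to
integrate in $\theta$.
\end{proof}

\subsection{The error of discrete orthonormal polynomials}
Let $\varphi(\lambda)=\lambda-1-\log\lambda\ge0$, so that
$\tr\varphi(G)=\tr G-m-\log\det G$. This quantity controls the Cholesky factor
from both sides.

\begin{lemma}\label{lem:chol}
If $G=R^\intercal R$ is invertible and $G'$ is as in Lemma~\ref{lem:small}, then
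\[
\min\{m,\tr\varphi(G')\}\lesssim\|R-I\|_F^2\le\tr\varphi(G).
\]
\end{lemma}
\begin{proof}
With $r_\alpha=R_{\alpha\alpha}$, we have
\begin{equation}\label{eq:KL}
\tr\varphi(G)=\sum_{\alpha<\beta}R_{\alpha\beta}^2+\sum_\alpha\varphi(r_\alpha^2).
\end{equation}
The upper bound follows from $(r-1)^2\le\varphi(r^2)$.

Call a polynomial $\alpha$-monic if it equals $x^\alpha$ plus a combination of
earlier monomials. For $|\alpha|\le k$, let $\omega_\alpha$ and
$\omega_\alpha^{(n)}$ be the smallest $L^2(\mu)$-norm and the smallest
$\|\cdot\|_n$-norm of such a polynomial. The entry $r_\alpha$ is the distance of
column $\alpha$ of $A_\tau$ from the span of the earlier columns. Hence
$r_\alpha=\omega_\alpha^{(n)}/\omega_\alpha$. For the Lebesgue measure, the
minimizer is a product of monic Legendre polynomials. By comparison,
$\omega_\alpha\asymp2^{-|\alpha|}$.

Let $\alpha,\beta\in\Lambda'$. The product of the monic Chebyshev polynomials of
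degrees $\beta_1,\ldots,\beta_d$ is bounded by $2^{d-|\beta|}$ on $\widehat D$.
Multiplying an $\alpha$-monic polynomial by it gives an $(\alpha+\beta)$-monic
one, since the order is compatible with addition. Therefore
$\omega^{(n)}_{\alpha+\beta}\le2^{d-|\beta|}\omega_\alpha^{(n)}$, and so
\[
r_{\alpha+\beta}\le C_0r_\alpha\qquad\text{for all }\alpha,\beta\in\Lambda'.
\]
If $r_\alpha\le1/(2C_0)$ for some $\alpha\in\Lambda'$, then at least
$|\Lambda'|\gtrsim m$ diagonal entries of $R$ are at most $1/2$. In this case,
$\|R-I\|_F^2\gtrsim m$. Otherwise, $\varphi(r_\alpha^2)\lesssim(r_\alpha-1)^2$
for all $\alpha\in\Lambda'$. The Cholesky factor of $G'$ is a leading block of
$R$, so \eqref{eq:KL} for $G'$ gives $\tr\varphi(G')\lesssim\|R-I\|_F^2$.
\end{proof}

\begin{proposition}\label{prop:QR}
Every cluster satisfies
$\E\|V_\tau-A_\tau\|_F^2\asymp\min\{m,\Delta+L^{d+1}\}$.
\end{proposition}
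\begin{proof}
Write $Y=\|V_\tau-A_\tau\|_F^2$ and $b=\|G^{1/2}-I\|_F$. For every realization,
\[
b^2\le Y\le2m+2\tr G\le6m+4b^2 .
\]
In particular, $\Delta\lesssim\E Y\le4m$ by Lemma~\ref{lem:gram}.

We begin with the lower bound. If $L<L_0$, then
$L^{d+1}\lesssim L^d\lesssim\Delta$ and nothing remains to be shown. If
$L\ge L_0$, consider the event of Lemma~\ref{lem:small}. On it, either $\tau$ is
not resolved and $Y\ge m$, or
$\tr\varphi(G')\ge\ell^d(\ell-1)/2\gtrsim L^{d+1}$. Lemma~\ref{lem:chol} yields
$\E Y\gtrsim\min\{m,L^{d+1}\}$, as required.

For the upper bound, we may assume $L^{d+1}\le m$. Then
$L/k\lesssim k^{-1/(d+1)}$. Let $\Omega$ be the event $\Ncal(k)=0$.
Lemma~\ref{lem:count} with $\eta=d+1$ shows $m\Pr(\Omega^c)\lesssim L^d$, and hence
$\E[Y;\Omega^c]\lesssim\Delta$. For $\lambda\ge e^{-6dk}/2$, we have
\[
\varphi(\lambda)\lesssim(\sqrt\lambda-1)^2+
\#\big\{s\in\{1,\ldots,k\}:\lambda<e^{-6ds}/2\big\}.
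\]
On $\Omega$, Lemma~\ref{lem:chol} therefore gives
$Y\lesssim b^2+\sum_{s=1}^k\Ncal(s)$. We apply Lemma~\ref{lem:count} with
$\eta=1/(2d)$ and with $\eta=2/d$ to obtain
\[
\E[Y;\Omega]\lesssim\Delta+
L^d\int_0^\infty\min\big\{(L/s)^{1/2},(L/s)^2\big\}\dd s
=\Delta+3L^{d+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{subsec:proof}
We restore the cluster index. At level $j$, we have
$n_\tau\asymp2^{J-j}m/\rho$ and $L_\tau^d\asymp2^{j-J}k^d\rho$. The leaves make
up at least half of all clusters.

\begin{proof}[Proof of (i)]
By \eqref{eq:christoffel}, we have $\Delta_\tau\lesssim m\mathcal I$ for all
clusters and $\Delta_\tau\asymp m\mathcal I$ for the leaves, where
\[
\mathcal I=\int_{[0,1]^d}\min\Big\{1,\rho\prod_j\frac1{\theta_j+1/k}\Big\}
\prod_j\frac{\theta_j}{\theta_j+1/k}\dd\theta .
\]
Bounding the minimum by its second entry gives $\mathcal I\le\rho\log^d(1+k)$.
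Separating the set on which some $\theta_j<\rho$ gives
$\mathcal I\le d\rho+\rho\log^d(1/\rho)$. Conversely, let
$\theta_0=\frac12\max\{1/k,\rho^{1/d}\}$. On $[\theta_0,1]^d$, the integrand is
comparable to $\rho/\prod_j\theta_j$, so that
$\mathcal I\gtrsim\rho\log^d(1/\theta_0)$. Altogether,
$\mathcal I\asymp\rho\log^d(1+\min\{k,1/\rho\})$. Theorem~\ref{th:general} now
gives the claim.
\end{proof}

\begin{proof}[Proof of (ii)]
We have $L_\tau^{d+1}/m\lesssim k\rho^{1+1/d}$ for all clusters, and the two
sides are comparable for the leaves. By Proposition~\ref{prop:QR}, the error is
comparable to $\min\{1,\mathcal I+k\rho^{1+1/d}\}$. If $k\rho^{1+1/d}\le1$, then
$1/\rho\ge\sqrt k$ and thus $\mathcal I\asymp\rho\log^d(1+k)$. Otherwise, both
this minimum and the one in (ii) equal one.
\end{proof}

\begin{proof}[Proof of (iii)]
Set $\gamma=2^Jk^{2d}/N\asymp k^d\rho$ and $t'=J+1+t$. For the tail bound, we may
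assume that $t'\gamma$ is below a small constant. There are fewer than $e^{J+1}$
clusters. By Lemma~\ref{lem:tail}, with probability at least $1-e^{-t}$, every
cluster at every level $j$ satisfies
\begin{equation}\label{eq:good}
\|G_\tau-I\|_{S_4}\le C\sqrt{2^{j-J}t'\gamma}\le1/2 .
\end{equation}
On this event, all clusters are resolved. By Lemmas~\ref{lem:tail} and
\ref{lem:coarse}, the spectral norms of $V_\tau-A_\tau$, $U_\tau-A_\tau$ and
$W_\tau-B_\tau$ are $\lesssim\sqrt{2^{j-J}t'\gamma}$. Blocks on the same level
have disjoint supports, so the same bound holds for a whole level of $U-A$.
Summing the geometric series over the levels gives
$\mathcal E\lesssim\sqrt{t'\gamma}$. Integration in $t$ yields the upper bound
for the expectation.

For the lower bound, let $\xi=\max_{\tau\in\Lcal(\Tcal)}\|G_\tau-I\|_\op$ and
$\kappa=(J+1)\gamma$. By \eqref{eq:polar} and \eqref{eq:lower}, we have
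$\min\{1,\mathcal E\}\ge\min\{1,\xi\}/3$. It remains to prove
\[
\E\min\{1,\xi^2\}\gtrsim\min\{1,\kappa\}.
\]
The number $\xi$ is the supremum of $\big||S_N^*g|^2-1\big|$ over all
$L^2(D,\Pbb)$-normalized broken polynomials $g$. It does not increase if we
replace $\Lambda$ by $\Lambda_k$ or decrease $J$ or $k$. Decreasing $J$ or $k$ by
one changes $\kappa$ by a bounded factor, and $\kappa\le1$ for $J=0$, $k=1$. We
may therefore assume $\kappa\le1$. Lemma~\ref{lem:tail} and a union bound then
give $\E\xi^2\lesssim\kappa$. By the Paley--Zygmund inequality, it suffices to
show $\E\xi\gtrsim\sqrt\kappa$.

On each leaf, let $p_\tau$ be the polynomial $\prod_jf_a(1-x^{(j)})$ with
$a=\lceil k/d\rceil$, normalized in $L^2(\mu)$. Let $g_\tau=p_\tau^2/n_\tau$ on
$D_\tau$ and $g_\tau=0$ elsewhere. Then $\E g_\tau(x_i)=1/N$ and
$|\sum_ig_\tau(x_i)-1|\le\xi$. By \eqref{eq:fejer}, we have
$g_\tau\gtrsim\gamma$ on a box $\Gamma_\tau\subset D_\tau$ with
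$N\Pbb(\Gamma_\tau)\gtrsim1/\gamma\ge J+1$. Let $\varepsilon_i$ be independent
random signs. The contraction principle and symmetrization give
\begin{equation}\label{eq:signs}
\gamma\,\E\max_\tau\Big|\sum_{x_i\in\Gamma_\tau}\varepsilon_i\Big|
\lesssim\E\max_\tau\Big|\sum_{i=1}^N\varepsilon_ig_\tau(x_i)\Big|
\le2\E\xi+N^{-1/2}\lesssim\E\xi,
\end{equation}
where the maxima run over the leaves and the last step uses
Lemma~\ref{lem:gram}.

By the Paley--Zygmund inequality, each $\Gamma_\tau$ contains at least
$n_0=\lceil c/\gamma\rceil$ sites with probability $\gtrsim1$. Hence, with
probability $\gtrsim1$, this happens for $\gtrsim2^J$ leaves. Condition on such
sites. The sums of signs over different boxes are then independent. Let
$r=\lceil c'(J+1)\rceil$ with $0<c'\le c$, so that $r\le n_0$. For each of these
leaves, split the sum into $r$ blocks of at least $n_0/(2r)$ terms. A sum of $l$
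signs is at least $\sqrt l/2$ with probability at least $3/32$. So the whole sum
is $\gtrsim\sqrt{n_0r}$ with probability at least $(3/32)^r$, which is
$\gtrsim2^{-J}$ if $c'$ is small. By independence, at least one leaf achieves
this with probability $\gtrsim1$. Now \eqref{eq:signs} yields
$\E\xi\gtrsim\gamma\sqrt{n_0r}\gtrsim\sqrt\kappa$.
\end{proof}

The lower bounds for $U$ used only \eqref{eq:lower}, which holds for every matrix
with orthonormal columns. This proves the last assertion of the theorem.

\begin{remark}
On the event \eqref{eq:good}, each column of $U-A$ or of $V_\tau-A_\tau$ equals
$S_N^*g$ for a unique broken polynomial $g$. This is the difference between the
discrete and the limit density. It satisfies
$\|g\|_{L^2(D,\Pbb)}\le\sqrt2\,|S_N^*g|\lesssim\sqrt{(J+1+t)k^d\rho}$. At level
$j$, \eqref{eq:christoffel} also gives
$\|g\|_\infty\lesssim2^{j/2}k^d\|g\|_{L^2(D,\Pbb)}$. Thus (iii) quantifies the
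uniform convergence of the densities in \cite{GMQ26} as well.
\end{remark}

\begin{remark}
The experiments in \cite[Section~6]{GMQ26} measure projection errors of the
filters. With the exact filters as reference, these are
$m^{-1/2}\|Q_\Sigma^\intercal Q_\Phi^{(N)}\|_F$ and
$m^{-1/2}\|Q_\Phi^\intercal Q_\Sigma^{(N)}\|_F$, where
$[Q_\Phi^{(N)},Q_\Sigma^{(N)}]$ is the orthogonal filter matrix of the QR
construction. Both are at most $m^{-1/2}\|Q_\Phi^{(N)}-Q_\Phi\|_F$. Count them as
one where they are undefined. By Lemma~\ref{lem:coarse} and
\eqref{eq:unresolved}, their expected average over the non-leaf clusters is
bounded by a constant times the square root of the rate in (ii). For fixed $k$
and $J$, this is the rate $N^{-1/2}$ observed there.
\end{remark}

\section{Conclusions}\label{sec:concl}
We have determined, up to constants, the distance between samplets on random
sites and their limiting multiwavelets for all degrees and depths. Any diverging
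oversampling ratio suffices for the mean square convergence of the aligned
basis. The triangular normalization of the scaling distributions costs the
additional factor $k^{d/(d+1)}$. This factor stems from about $L^d$ polynomials
that concentrate at a corner of a cell and have empirical norm at most
$e^{-cL}$. Convergence in the spectral norm costs the factor $(J+1)k^d$. The
first two results concern averages over the basis, and all three concern dyadic
boxes that are fixed before sampling. For other fixed partitions and measures,
Theorem~\ref{th:general} reduces the aligned mean square error to integrals of
Christoffel functions.

\end{document}
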